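# Identifying and Learning Always-Survivor Treatment Regimes by Frequent Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are truncated by death, a dynamic treatment regime can be judged by its value among always-survivors. Conventional trials do not identify this value, so existing methods restrict how survival types relate to outcomes. We show that trial design can replace those restrictions. Suppose that survival is monotone in treatment, a few doses save few lives, health changes gradually, and treatment acts on its rate of change with short carryover. Then the identified set shrinks to a point as treatment is randomized more often, whatever the unmeasured dependence between death and outcome. We find the exact order of its worst-case width and give estimators and policies that are minimax optimal over all trials, up to slowly growing factors.

## 1 Introduction

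A dynamic treatment regime adjusts treatment to the course of a patient's illness (Murphy, 2003). If some patients die before the outcome is measured, different regimes leave different survivors, and comparing those survivors mixes treatment effects with selection. Principal stratification avoids this by comparing regimes among the patients who would survive under all of them (Frangakis and Rubin, 2002).

Park, Lu and Yang (2025), extending Chu et al. (2023), developed this always-survivor value for multi-stage regimes. They identify it under monotonicity and principal ignorability, which equates the conditional mean outcomes of always-survivors and observed survivors. Their Assumption 4 also requires that intermediate health not predict later death, given baseline covariates. An unmeasured frailty that affects both survival and outcome can violate both requirements.

Without principal ignorability, one can report bounds (Zhang and Rubin, 2003; Lee, 2009) and learn policies from them (Huang and Jiang, 2026). One can limit the size of the violation (Chen et al., 2026; Park et al., 2026). One can also recover identification from a substitution variable (Ding et al., 2011; Wang et al., 2017; Zhao et al., 2026). Each approach either leaves an interval of fixed width or restricts how outcomes differ between survival types. We ask whether an experiment can reveal the always-survivor value without such a restriction.

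Under monotonicity, the survivors of a lightly treated arm are nearly all always-survivors. This alone gains nothing: giving a fraction $p$ of the doses produces a treatment effect of order $p$ and a selection bias of the same order. The additional information lies in the timing of the doses. We show that a product of the changes in health that follow randomly placed doses recovers the always-survivors' distribution under a full course of treatment. This holds even when noise hides each individual's response and survival depends on that noise.

**Contributions.**

1. We show that the identified set for the always-survivor value shrinks to a point, including for regimes that respond to intermediate health. We determine its worst-case width, and show that a conventional multi-stage trial fails under the same assumptions (Section 3).
2. We give a trial design and two estimators that need no nuisance models (Section 4).
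3. We bound the regret of the resulting policies and prove lower bounds that hold for every adaptive trial (Section 5).

Table 1 summarizes the rates. All proofs are in the Appendix.

*Table 1. Worst-case orders with $n$ patients and $K$ randomization times, for increments of size $K^{-1/2}$ and no carryover. The upper bounds on regret have extra factors $(\log n)^{1/6}$ and $\{\log\log\min(n,K)\}^{1/2}$, respectively.*

| Regime uses | Width, conventional trial | Width, frequent randomization | Minimax regret |
|---|---|---|---|
| Baseline health | $1$ | $K^{-1/2}$ | $n^{-1/3}+K^{-1/2}$ |
| Thresholds on intermediate health | $1$ | $(\log K)^{-1/2}$ | $\{\log\min(n,K)\}^{-1/2}$ |

## 2 Background and related work

**Notation.** At decision point $k=1,\dots,K$, a living patient has state $X_k\in\mathbb R^d$ and receives treatment $A_k\in\{0,1\}$. We call $A_k=1$ a dose. The next state exists only if the patient survives the step. The outcome $Y$ is the first coordinate of $X_{K+1}$.

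Potential variables carry a superscript $a\in\{0,1\}^K$ and do not depend on later treatments. Let $S^a$ indicate survival to the end, let $S^0$ refer to no treatment, and put $D_k^a=X_{k+1}^a-X_k^a$. An expression multiplied by a zero survival indicator is zero. Patients are independent and identically distributed, causal consistency holds, and there is no censoring. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $\ell_1$ norm.

A policy has $R$ stages, with reviews at $1=k_1<\dots<k_R\le K$. At each review it chooses a treatment from the states seen at reviews so far, and keeps that treatment until the next review. These are the regimes of Park et al. (2025), with each stage divided into shorter periods. The number $R$ is fixed while $K$ may be large.

Let $\mathcal B$ contain the $2^R$ sequences that are constant between reviews. With $k_{R+1}=K+1$ and $q=d(R+1)$, write

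$$Z^a=(X^a_{k_1},\dots,X^a_{k_{R+1}})=Z_0+\sum_{k=1}^K\Delta_k^a\in\mathbb R^q,$$

where $Z_0=(X_1,\dots,X_1)$ and the $j$th block of $\Delta_k^a$ is $\mathbf 1\{k<k_j\}D_k^a$. Let $G_{\pi,b}$ be the set of $z\in\mathbb R^q$ at which the rules of $\pi$ prescribe $b\in\mathcal B$. Put $g_{\pi,b}(z)=y\,\mathbf 1\{z\in G_{\pi,b}\}$, where $y$ is the outcome coordinate of $z$.

**Principal stratification.** We retain the survival monotonicity of Park et al. (2025), applied to all $K$ decision points.

**Assumption 1 (Monotonicity).** If $a\le a'$ coordinatewise, then $S^a\le S^{a'}$ almost surely.

The always-survivors are then the patients with $S^0=1$. For each of them, exactly one $b\in\mathcal B$ satisfies $Z^b\in G_{\pi,b}$. Hence

$$V(\pi)=\mathbb E[Y^\pi\mid S^0=1]=\frac{\sum_{b\in\mathcal B}\mathbb E[S^0g_{\pi,b}(Z^b)]}{\mathbb E[S^0]}.\tag{1}$$

In place of principal ignorability, we restrict the timing of treatment effects. Fix an integer $m\ge1$. For $b\in\mathcal B$ and a patient with $S^b=1$, define

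$$e_k=\max\{|D_k^a-D_k^b|:\ S^a=1,\ a_j=b_j\text{ for }k-m<j\le k\}.$$

**Assumption 2 (Short carryover).** For some $\eta\in[0,1]$ and every $b\in\mathcal B$, we have $\sum_ke_k\le\eta$ almost surely on $\{S^b=1\}$.

When $\eta=0$, each change in health depends only on the last $m$ treatments. Effects on the level of health may be permanent. They may also vary arbitrarily across patients and over time. Geometrically fading carryover is covered with $m=O(\log K)$ and $\eta=1/K$. Effects on survival may have any delay.

**Assumption 3 (Regularity).** For all $a$ and $k$:

- (i) $|D_k^a|\le h$ on $\{S^a=1\}$, where $0<h\le1$;
- (ii) $\mathbb E[S^a-S^0]\le\kappa K^{-1}\sum_ja_j$;
- (iii) $\mathbb E[S^0]\ge\rho>0$ and $\mathbb E[S^a\exp(|X_k^a|^2/\sigma^2)]\le2$.

Assumption 3 involves only distributions that randomization identifies. Our bounds are governed by

$$\delta=mh+\eta.$$

Random-walk trajectories have $h\asymp K^{-1/2}$. Accumulated bounded scores, divided by $K$, have $h\asymp K^{-1}$.

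For example, let $D_k^a=\zeta_k+\theta_ka_k/K$ with $\theta_k\in[0,1]$. Let death occur at step $k$ when an independent uniform variable falls below $\psi_k(X_k,a_k)/K$, where $\psi_k$ is nonincreasing and uniformly Lipschitz in both arguments. Assumptions 1, 2 and 3(ii) hold for every joint law of the patient-specific sequences $(\zeta_k)$, $(\theta_k)$ and $(\psi_k)$. Principal ignorability generally fails.

**Related designs.** Frequent randomization is used in micro-randomized trials (Boruvka et al., 2018) and in their hybrids with multi-stage trials (Li et al., 2026). Finite carryover is standard in switchback experiments (Bojinov et al., 2023), where it is imposed on outcomes rather than increments. Follmann (2006) and Luedtke and Wu (2020) use crossover to learn a counterfactual biomarker that defines a principal stratum. Our setting differs because a patient who dies cannot be crossed over.

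## 3 Nonparametric identification

A *model* is a joint law of all potential variables. The *record* under $a$ consists of the survival history and the states observed while alive. Two models are *equivalent* if the record has the same law in both for every $a$. A *trial* assigns treatments using the data collected so far and external randomization. Equivalent models generate the same data in every trial.

Let $\operatorname{wid}(\pi)$ be the diameter of the set of values $V(\pi)$ over models that satisfy Assumptions 1–3 and are equivalent to the true model.

For $b\in\mathcal B$ and $J\subseteq\{1,\dots,K\}$, let $b[J]$ agree with $b$ on the windows $(k-m,k]$, $k\in J$, and equal zero elsewhere. We say that $J$ has *rate* $u$ if it includes each index independently with probability $u$, independently of the patient. Averaging over $J$ alone, define

$$s_b(u)=\mathbb E_J\,S^{b[J]},\qquad \mu_{b,u}(\cdot)=\mathbb E[s_b(u)\mathbf 1\{Z^b\in\cdot\}].$$

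The patient-specific function $s_b$ increases from $s_b(0)=S^0$ to $s_b(1)=S^b$. Assumption 3(ii) gives

$$\mathbb E[s_b(u)-S^0]\le\kappa mu.\tag{2}$$

By (1), our targets are the measures $\mu_{b,0}$. Each combines survival under no treatment with health under $b$. Write $\mathcal L\mu(\lambda)=\int e^{\lambda^\top z}\mu(dz)$. For a patient assigned $b[J]$, with $J$ of rate $p$, we observe

$$W_p(\lambda)=S^{b[J]}e^{\lambda^\top Z_0}\prod_{k\in J}\left\{1+\frac{\exp(\lambda^\top\Delta_k^{b[J]})-1}{p}\right\}.\tag{3}$$

**Theorem 1.** *Under Assumptions 1, 2 and 3(i), let $0<p\le1/2$ and let $\lambda\in\mathbb R^q$ satisfy $t:=\|\lambda\|h\le p$. Then*

$$e^{-\|\lambda\|\eta}\,\mathcal L\mu_{b,p-t}(\lambda)\ \le\ \mathbb E[W_p(\lambda)]\ \le\ e^{\|\lambda\|\eta}\,\mathcal L\mu_{b,p+t}(\lambda).$$

Without the survival indicator, (3) is a discrete form of the Poisson estimator of an exponential (see Beskos et al., 2006). The new step concerns its interaction with survival. For each patient, the product tilts the assignment probabilities by amounts that depend on that patient's unobserved responses. Each tilted probability stays within $t$ of $p$. Monotonicity therefore bounds the patient's survival under the tilted assignment, however survival and responses are related.

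We call a policy *planned* if all its decisions depend only on $X_1$, and then write $\pi(X_1)\in\mathcal B$. We say that a policy has *margin* $M$ if, for all $b\in\mathcal B$ and $x>0$,

$$\mathbb E\big[S^b|Y^b|\,\mathbf 1\{\operatorname{dist}(Z^b,\partial G_{\pi,b})\le x\}\big]\le Mx.\tag{4}$$

This is an outcome-weighted form of the margin condition that Park et al. (2025) use for linear rules. It concerns only observable laws. Below, positive constants $c$ and $C$ depend only on $d,R,\rho,\kappa,\sigma,M$ unless stated otherwise.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\delta\le1/2$.*

*(i) If $\pi$ is planned, then $\operatorname{wid}(\pi)\le2(\kappa mh/\rho+\eta)$.*

*(ii) If $\pi$ has margin $M$, then $\operatorname{wid}(\pi)\le C\{\log(1/\delta)\}^{-1/2}$.*

*(iii) Let $\pi$ be any measurable policy, and let $\pi_w$ apply its rules after adding independent $\mathcal N(0,w^2I)$ noise to each reviewed state. Then $\operatorname{wid}(\pi_w)\le C\delta^c$, with constants that also depend on $w>0$.*

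Thus the value is identified in the limit $\delta\to0$. Part (i) covers the ordinary survivor average causal effect, and follows from worst-case bounds on single increments. Parts (ii) and (iii) concern regimes that respond to intermediate health. They require the joint law of the reviewed states among always-survivors, which Theorem 1 supplies.

For lower bounds, let $L$ be the largest odd integer not exceeding $K/2$. The *diffusive class* consists of the models satisfying Assumptions 1–3 with

$$d=m=\kappa=1,\quad R=2,\quad k_2=L+1,\quad \eta=0,\quad h=\sqrt{3/K},\quad\rho=1/3,\quad\sigma=3.$$

Let $\pi^0$ never treat, and let $\pi^1$ treat in the first stage only. Let $\pi^\pm$ treat in the first stage and continue if and only if $\pm X_{k_2}>0$.

**Theorem 3.** *For all sufficiently large $K$, the following hold with absolute constants $c$ and $M$.*

*(i) Some model in the diffusive class has $\operatorname{wid}(\pi^1)\ge cK^{-1/2}$. In another, $\pi^+$ has margin $M$ and $\operatorname{wid}(\pi^+)\ge c(\log K)^{-1/2}$.*

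*(ii) Two models in this class give the same data in every trial restricted to sequences in $\mathcal B$, although their values of $\pi^1$, and of $\pi^+$, differ by at least $c$.*

*(iii) If the class is enlarged to allow $\eta\in(0,1]$, then $\operatorname{wid}(\pi^1)$ can be at least $2\eta$. If instead Assumption 3(i) or 3(ii) is dropped, it can be at least $c$.*

The orders in Theorem 2(i) and (ii) therefore cannot be improved on this class. Part (ii) shows that our assumptions do not identify the value in a conventional trial, so randomization within stages is essential.

## 4 Off-policy evaluation

Fix $0<p\le1/(4m)$. For each of $n$ patients, draw $B$ uniformly from $\mathcal B$ and, independently, $P$ uniformly from $[p,2p]$. Then draw $J$ at rate $P$ and administer $B[J]$. Randomizing the rate removes any need for a smooth dose–survival curve. By monotonicity, no patient dies in this trial who would have survived in an untreated arm.

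Let $S$ and $\Delta_k$ denote the observed variables and $\mathbb E_n$ the sample mean. Put $\widehat\rho=\max(\mathbb E_nS,\rho)$ and $v=Kh^2$. The *direct estimator* is

$$\widehat V_{\rm D}(\pi)=\frac{2^R\,\mathbb E_n[S\,g_{\pi,B}(\widehat Z)]}{\widehat\rho},\qquad \widehat Z=Z_0+\frac1P\sum_{k\in J}\Delta_k.$$

We take policy classes $\Pi$ to be countable, to avoid questions of measurability.

**Theorem 4.** *Suppose Assumptions 1–3 hold and each class $\{G_{\pi,b}:\pi\in\Pi\}$ has finite VC dimension. Then, with $C$ also depending on these dimensions,*

$$\mathbb E\sup_{\pi\in\Pi}|\widehat V_{\rm D}(\pi)-V(\pi)|\le C\left\{\beta+mp\sqrt{\log\frac1{mp}}+\sqrt{\frac{1+v/p}{n}}\right\}.$$

*One may take $\beta=\delta$ if all policies are planned, and $\beta=\eta+\sqrt{v/p}$ if all have margin $M$.*

Let $m$ be fixed and $\eta=0$. For planned policies and $h=O(K^{-1/2})$, choosing $p\asymp(n\log n)^{-1/3}$ gives error

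$$O\{n^{-1/3}(\log n)^{1/6}+K^{-1/2}\}.$$

For policies with a margin and $h=O(K^{-1})$, choosing $p\asymp(K\log K)^{-1/3}$ gives error

$$O\{n^{-1/2}+K^{-1/3}(\log K)^{1/6}\}.$$

When $v$ does not vanish, $\widehat Z$ need not approach the patient's own $Z^B$. We then estimate its distribution through Theorem 1. Put

$$N=\min(n,1/\delta),\qquad\Gamma=m\max(1,v)\log N,\qquad p=\frac1{m\log N},\qquad\Lambda=\Gamma^{-1/2}.$$

Let $\mathcal M$ be the set of measures on $\mathbb R^q$ with $\int e^{|z|^2/\sigma^2}\mu(dz)\le2(R+1)$. It contains every $\mu_{b,u}$. Define

$$\widehat\Psi_b(\lambda)=2^R\,\mathbb E_n[\mathbf 1\{B=b\}W_P(\lambda)].$$

Choose $\widehat\mu_b\in\mathcal M$ to minimize $\sup_{\|\lambda\|\le\Lambda}|\mathcal L\mu(\lambda)-\widehat\Psi_b(\lambda)|$ to within $N^{-1/2}$. Searching a countable dense set of transforms makes this choice measurable.

Fix a real Schwartz function $\phi$ with integral one and Fourier transform supported in $\{\|\lambda\|\le1\}$. Write $\phi_\xi(z)=\xi^q\phi(\xi z)$. For a sufficiently small constant $c_1$, take $r=\lfloor c_1\log N/\log\Gamma\rfloor$ and $\xi=\sqrt r/(3e\sigma)$. The *transform estimator* is

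$$\widehat V_{\rm T}(\pi)=\frac1{\widehat\rho}\sum_{b\in\mathcal B}\int g_{\pi,b}(z)\,(\phi_\xi*\widehat\mu_b)(z)\,dz,$$

with $\widehat V_{\rm T}=0$ if $\xi<1$.

**Theorem 5.** *Suppose Assumptions 1–3 hold, $N\ge e^4$, and all policies in $\Pi$ have margin $M$. Then*

$$\mathbb E\sup_{\pi\in\Pi}|\widehat V_{\rm T}(\pi)-V(\pi)|\le C\sqrt{\frac{\log\Gamma}{\log N}}.$$

This bound places no restriction on the complexity of $\Pi$. In the diffusive class, $\Gamma\asymp\log N$ and $\log N\asymp\log\min(n,K)$.

## 5 Off-policy learning

Let $\widehat\pi$ maximize either estimator over $\Pi$, to within $1/n$. Its regret is $\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi)$.

**Theorem 6.** *The expected regret of $\widehat\pi$ is at most $1/n$ plus twice the bound in Theorem 4 or 5, under the conditions of that theorem.*

*Conversely, let $n\ge2$ and let $K$ be sufficiently large. For every trial with $n$ patients and every selection rule, the worst expected regret over the diffusive class is at least*

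*(i) $c(n^{-1/3}+K^{-1/2})$ when $\Pi=\{\pi^0,\pi^1\}$;*

*(ii) $c\{\log\min(n,K)\}^{-1/2}$ when $\Pi=\{\pi^+,\pi^-\}$, even among models in which both policies have the margin $M$ of Theorem 3.*

The same lower bounds hold for uniform estimation error, because maximizing an estimator gives a selection rule. As in Gaussian deconvolution (Fan, 1991), the logarithmic rate belongs to the problem, and no design avoids it.

## 6 Discussions

**Checking principal ignorability.** For a planned policy, equation (8) below gives an observable quantity within $\kappa mh/\rho+\eta$ of the true value. Under our assumptions, a value computed under principal ignorability must lie in the same interval. Frequent randomization can therefore refute the assumptions behind that computation.

**Practical considerations.** Assumption 2 is substantive and cannot be verified completely from data. It suits treatments that change the rate of decline while they are taken. Delayed effects, or feedback acting over the whole study, generally leave $\eta$ bounded away from zero. Theorem 3(iii) shows that no trial can remove the resulting ambiguity, so $\eta$ should be varied in a sensitivity analysis. The design also needs frequent, accurate measurements and a setting in which an untreated arm is acceptable.

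Our results are theoretical, and we have not studied the estimators numerically. The extra factors noted in Table 1 remain open, as does the optimal rate when $h\asymp K^{-1}$.

## A Appendix

### A.1 Proof of theoretical results

We write $\mathbb E_J$ for expectation over $J$ with the patient and the rate fixed. Assumption 3(iii) and (1) give $|V(\pi)|\le C$ for every policy.

#### A.1.1 Proof of Theorem 1

Fix a patient and put $S(J)=S^{b[J]}$. This function is increasing in $J$. It vanishes identically if $S^b=0$, so suppose $S^b=1$.

Let $\omega(\ell)=1+(e^\ell-1)/p$. This function is increasing, and $\omega(\ell)\ge1+\ell/p\ge0$ on $[-t,t]$. Given numbers $\ell_1,\dots,\ell_K\in[-t,t]$, set $p_k=1-(1-p)e^{-\ell_k}$. Then

$$1-p=e^{\ell_k}(1-p_k),\qquad p\,\omega(\ell_k)=e^{\ell_k}p_k.$$

It follows that

$$\mathbb E_J\Big[S(J)\prod_{k\in J}\omega(\ell_k)\Big]=e^{\sum_k\ell_k}\sum_JS(J)\prod_{k\in J}p_k\prod_{k\notin J}(1-p_k).\tag{5}$$

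We have $p_k-p=(1-p)(1-e^{-\ell_k})\le t$. Since $p\ge t$, we also have $p-p_k\le(1-t)(e^t-1)\le t$. Thus $p_k\in[p-t,p+t]\subseteq[0,1]$. Couple the random sets using the same independent uniform variables. Monotonicity then places the sum over $J$ in (5) between $s_b(p-t)$ and $s_b(p+t)$.

Let $\ell_k^-$ and $\ell_k^+$ be the minimum and maximum of $\lambda^\top\Delta_k^{b[J]}$ over sets $J\ni k$ with $S(J)=1$. The full set is one such set. Assumptions 3(i) and 2 give

$$|\ell_k^\pm|\le t,\qquad\Big|\sum_k\ell_k^\pm-\lambda^\top(Z^b-Z_0)\Big|\le\|\lambda\|\eta.$$

When $S(J)=1$, the product in (3) lies between $\prod_{k\in J}\omega(\ell_k^-)$ and $\prod_{k\in J}\omega(\ell_k^+)$. Applying (5) to each yields

$$e^{\lambda^\top Z^b-\|\lambda\|\eta}s_b(p-t)\le\mathbb E_JW_p(\lambda)\le e^{\lambda^\top Z^b+\|\lambda\|\eta}s_b(p+t).$$

Averaging over patients completes the proof. ∎

#### A.1.2 Proof of Theorem 2

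The first lemma passes from Laplace transforms to smoothed distributions.

**Lemma 1.** *Let $r$ be an integer with $\xi=\sqrt r/(3e\sigma)\ge1$, and let $0<\Lambda\le\xi$. Suppose $\mu,\mu'\in\mathcal M$ and $|\mathcal L(\mu-\mu')(\lambda)|\le\epsilon$ for real $\|\lambda\|\le\Lambda$. Then*

$$\sup_{\lambda\in\mathbb R^q,\ \|\lambda\|\le\xi}|\mathcal L(\mu-\mu')(i\lambda)|\le(3\xi/\Lambda)^r\epsilon+C2^{-r},\tag{6}$$

$$\int|z|\,|\phi_\xi*(\mu-\mu')(z)|\,dz\le C\{(6\xi/\Lambda)^r\epsilon+\xi^{-1}\}.\tag{7}$$

*Proof.* Fix a real $\lambda$ with $\|\lambda\|=1$, and let $F(\zeta)=\mathcal L(\mu-\mu')(\zeta\lambda)$. This function is entire. Since $|\zeta||z|\le|z|^2/\sigma^2+\sigma^2|\zeta|^2/4$, we have $|F(\zeta)|\le Ce^{\sigma^2|\zeta|^2/4}$. In particular, $|F|\le Ce^r$ on the circle of radius $6e\xi$.

Let $Q$ be the Taylor polynomial of $F$ of degree $r$. Cauchy's estimates give

$$|F(\zeta)-Q(\zeta)|\le C\{|\zeta|/(6\xi)\}^r,\qquad|\zeta|\le\xi.$$

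Hence $|Q|\le\epsilon+C\{\Lambda/(6\xi)\}^r$ on $[-\Lambda,\Lambda]$.

Bernstein's growth inequality states that a polynomial of degree at most $r$, bounded by one on $[-1,1]$, has modulus at most $\max_\pm|x\pm\sqrt{x^2-1}|^r$ at $x\in\mathbb C$. For $|x|\le\xi/\Lambda$ this is at most $(3\xi/\Lambda)^r$. Applying it to $Q(\Lambda x)$ and adding the remainder proves (6).

By Fourier inversion, $|\phi_\xi*(\mu-\mu')|$ is at most $C\xi^q$ times the right side of (6). Since $\xi^{2q+2}\le C2^r$, the region $|z|\le\xi$ contributes at most the right side of (7). The remaining region contributes at most

$$\xi^{-1}\int|z|^2\{|\phi_\xi|*(\mu+\mu')\}(z)\,dz\le C/\xi.\qquad∎$$

The second lemma controls the smoothing bias.

**Lemma 2.** *If $\pi$ has margin $M$ and $0\le\mu\le\mu_{b,1}$, then*

$$\Big|\int g_{\pi,b}\,d\mu-\int g_{\pi,b}(z)(\phi_\xi*\mu)(z)\,dz\Big|\le C/\xi.$$

*Proof.* A segment joining a point of $G_{\pi,b}$ to a point of its complement meets the boundary. Therefore

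$$|g_{\pi,b}(z')-g_{\pi,b}(z)|\le|z'-z|+|y|\,\mathbf 1\{\operatorname{dist}(z,\partial G_{\pi,b})\le|z'-z|\}.$$

Set $z'=z+x/\xi$ and integrate against $\mu(dz)|\phi(x)|\,dx$. By (4), the result is at most $(1+M)\xi^{-1}\int|x||\phi(x)|\,dx$. ∎

*Proof of part (i).* Put $b=\pi(X_1)$ and $a(k)=b[\{k\}]$. Let a second subscript 1 denote the first coordinate. The quantity

$$\Theta(\pi)=\frac{\mathbb E[S^0X_{1,1}]+\sum_k\mathbb E[S^{a(k)}D_{k,1}^{a(k)}]}{\mathbb E[S^0]}\tag{8}$$

is the same in equivalent models, because every record contains $X_1$. Moreover,

$$\mathbb E[S^0]\{\Theta(\pi)-V(\pi)\}=\sum_k\mathbb E[(S^{a(k)}-S^0)D_{k,1}^{a(k)}]+\mathbb E\Big[S^0\sum_k(D_{k,1}^{a(k)}-D_{k,1}^b)\Big].$$

The sequence $a(k)$ is dominated by the fixed sequence that treats exactly on $(k-m,k]$. Hence $\mathbb E[S^{a(k)}-S^0]\le\kappa m/K$, and the first sum is at most $\kappa mh$ in absolute value. The second term is at most $\eta\mathbb E[S^0]$ in absolute value. Thus $|\Theta(\pi)-V(\pi)|\le\kappa mh/\rho+\eta$ in every admissible model.

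*Proof of part (ii).* Values are bounded, so we may assume that $\delta$ is below a small constant. Take $r=\lfloor c_0\log(1/\delta)\rfloor$, $\xi=\sqrt r/(3e\sigma)$ and $p=\xi h$. For small $\delta$, we have $\xi\ge1$ and $p\le1/2$.

For $\|\lambda\|\le\xi$, Theorem 1 gives

$$e^{-\xi\eta}\mathcal L\mu_{b,0}(\lambda)\le\mathbb EW_p(\lambda)\le e^{\xi\eta}\mathcal L\mu_{b,2p}(\lambda).$$

By Cauchy–Schwarz and (2),

$$\mathcal L(\mu_{b,2p}-\mu_{b,0})(\lambda)\le\{2\kappa mp\,\mathcal L\mu_{b,1}(2\lambda)\}^{1/2}\le Ce^{Cr}\sqrt\delta.$$

Consequently $|\mathbb EW_p(\lambda)-\mathcal L\mu_{b,0}(\lambda)|\le Ce^{Cr}\sqrt\delta$, with $C$ independent of $c_0$.

Let $\mu'_{b,0}$ come from an equivalent admissible model. The two models share $\mathbb EW_p$, so Lemma 1 applies with $\Lambda=\xi$ and $\epsilon=2Ce^{Cr}\sqrt\delta$. Choose $c_0$ small enough that $6^r\epsilon\le C\delta^{1/4}$. Since $|g_{\pi,b}(z)|\le|z|$, inequality (7) and Lemma 2 give

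$$\Big|\int g_{\pi,b}\,d(\mu_{b,0}-\mu'_{b,0})\Big|\le C(\delta^{1/4}+\xi^{-1}).$$

The denominator in (1) is also shared. Summing over $b$ proves the claim.

*Proof of part (iii).* Let $\gamma_w$ be the $\mathcal N(0,w^2I_q)$ density. The set $G_{\pi,b}$ does not restrict the final state, so adding centered noise to that state leaves the value unchanged. The numerator of $V(\pi_w)$ is therefore $\sum_b\int g_{\pi,b}\,(\gamma_w*\mu_{b,0})\,dz$.

Keep $r$ and $\xi$ from part (ii). Apply Fourier inversion, using (6) on $\|\lambda\|\le\xi$ and Gaussian decay outside. Since $r\asymp\xi^2\asymp\log(1/\delta)$, we obtain $\sup_z|\gamma_w*(\mu_{b,0}-\mu'_{b,0})(z)|\le C\delta^c$.

Splitting the integral at $|z|=x$, as in Lemma 1, bounds the difference of values by $C(x^{q+1}\delta^c+x^{-1})$. Take $x=\delta^{-c/(q+2)}$. ∎

#### A.1.3 Proof of Theorem 3

Let $\varepsilon_1,\dots,\varepsilon_L$ be independent fair signs. Set $X_1=0$ and

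$$D_k^a=a_k\varepsilon_k/\sqrt L\quad(k\le L),\qquad D_k^a=a_k/(K-L)\quad(k>L).$$

Write $t_a=L^{-1}\sum_{k\le L}a_k$, $T_a=L^{-1/2}\sum_{k\le L}a_k\varepsilon_k$ and $T=L^{-1/2}\sum_{k\le L}\varepsilon_k$. For $1\le\xi\le2\sqrt{\log L}$, put

$$u=\sin(\xi T),\qquad u_a=\mathbb E[u\mid\varepsilon_k:a_k=1]=\cos(\xi/\sqrt L)^{L(1-t_a)}\sin(\xi T_a).$$

All deaths occur in the last step. With an independent uniform variable $U$, let $S^a=\mathbf 1\{U\le f_a\}$, where

$$f_a=\frac{1+t_a}{3}+\varsigma\gamma(\alpha-t_a)_+(u-\chi u_a).\tag{9}$$

Here $0<\alpha\le1/2$, $0<\gamma\le1/9$ and $\chi\in\{0,1\}$. The sign $\varsigma=\pm1$ indexes a pair of models. Note that $f_a\in[2/9,7/9]$.

**Lemma 3.** *Suppose $K$ is large and*

$$\gamma\{2+\chi\xi\sqrt L\,e^{-\xi^2/4}\}\le1/3.\tag{10}$$

*Both models belong to the diffusive class, and $\pi^\pm$ have an absolute margin $M$. If $\chi=1$, the models are equivalent. Their values are*

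$$V(\pi^0)=0,\qquad V(\pi^1)=3\varsigma\gamma\alpha I_1,\qquad V(\pi^\pm)=\tfrac12+3\varsigma\gamma\alpha(I_1\pm I_2/2),\tag{11}$$

*where $I_1=\mathbb E[T\sin(\xi T)]\ge0$ and $I_2=\mathbb E\sin(\xi|T|)\ge c/\xi$. When $\xi=1$, we also have $I_1\ge c$.*

*Proof.* Doses after $L$ do not affect survival. Let $a'$ add one earlier dose to $a$. For large $K$ we have $\xi/\sqrt L\le\pi/2$. If $t_{a'}\le1/2$, the sine addition formula and the bound $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ give

$$|u_{a'}-u_a|\le\cos(\xi/\sqrt L)^{L/2}\sin(\xi/\sqrt L)\le\xi L^{-1/2}e^{-\xi^2/4}.$$

The change in $(\alpha-t_a)_+(u-\chi u_a)$ is at most $2/L+\chi(\alpha-t_{a'})_+|u_{a'}-u_a|$ in absolute value. The first term of (9) increases by $1/(3L)$. Thus (10) implies $f_{a'}\ge f_a$, which is Assumption 1.

Assumption 2 holds with $m=1$ and $\eta=0$. Since $L\ge K/3$ and $\mathbb ES^a=(1+t_a)/3$, the required values of $h$, $\kappa$ and $\rho$ are valid. Each state is a sum of signs with variance at most one, plus a constant in $[0,1]$. Hence $\mathbb E[S^ae^{(X_k^a)^2/9}]\le e^{2/9}(1-4/9)^{-1/2}<2$.

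As $L$ is odd, $T$ takes odd multiples of $L^{-1/2}$, each with probability at most $CL^{-1/2}$. Thus $\Pr(|T|\le x)\le Cx$ for all $x>0$. Together with $|Y^b|\le|T|+1$, this gives (4).

The record under $a$ reveals exactly $S^a$ and the signs with $a_k=1$. If $\chi=1$, the survival probability given those signs is $(1+t_a)/3$ in both models. The models are therefore equivalent.

Equation (11) follows from $f_0=1/3+\varsigma\gamma\alpha u$, $Y^{\pi^1}=T$ and $Y^{\pi^\pm}=T+\mathbf 1\{\pm T>0\}$. Differentiating $\mathbb E\cos(\xi T)$ gives

$$I_1=\sqrt L\sin(\xi/\sqrt L)\cos(\xi/\sqrt L)^{L-1}.$$

This is nonnegative, and tends to $e^{-1/2}$ when $\xi=1$. For a standard normal variable $G$,

$$\mathbb E\sin(\xi|G|)=\sqrt{2/\pi}\,e^{-\xi^2/2}\int_0^\xi e^{x^2/2}dx\ge\sqrt{2/\pi}\,\frac{1-e^{-\xi^2/2}}{\xi}.$$

The Wasserstein-1 distance between $T$ and $G$ is at most $L^{-1/2}$ (Goldstein, 2010). Since $\sin(\xi|x|)$ is $\xi$-Lipschitz and $\xi^2\le4\log L$, we get $I_2\ge c/\xi$ for large $K$. ∎

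*Proof of parts (i) and (ii).* Take $\alpha=1/2$. For part (i), take $\chi=1$ and, in turn,

$$(\xi,\gamma)=\big(1,\ 1/(9\sqrt L)\big),\qquad(\xi,\gamma)=\big(2\sqrt{\log L},\ 1/9\big).$$

Both choices satisfy (10) for large $L$, and (11) gives the stated widths.

For part (ii), take $\chi=0$, $\xi=1$ and $\gamma=1/9$. A sequence in $\mathcal B$ has $t_a\in\{0,1\}$. If $t_a=1$, then $f_a=2/3$ in both models. If $t_a=0$, no sign is revealed and $\mathbb Ef_a=1/3$. The data therefore have the same law, while (11) separates the values by a constant.

*Proof of part (iii).* We give three pairs of models, again with $X_1=0$ and $S^a=\mathbf 1\{U\le f_a\}$. Let $\zeta$ be an independent fair sign.

- *Delayed effects.* Let $D_k^a=0$ for $k\le L$ and $D_k^a=\eta\zeta\mathbf 1\{t_a=1\}/(K-L)$ otherwise. Take $f_a=\{1+t_a+\varsigma(1-t_a)\zeta\}/3$. Then $V(\pi^1)=\varsigma\eta$.
- *One jump.* Let $k^*$ be independent and uniform on $\{1,\dots,L\}$, and let $D_k^a=a_k\zeta\mathbf 1\{k=k^*\}$. Take $f_a=2/3$ if $a_{k^*}=1$, and $f_a=(1+\varsigma\zeta)/3$ otherwise. Then $V(\pi^1)=\varsigma$.
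- *One dose saves many lives.* Use the increments of Lemma 3. Take $f_a=2/3$ if $t_a>0$, and $f_a=(1+\varsigma\sin T)/3$ otherwise. Then $V(\pi^1)=\varsigma\,\mathbb E[T\sin T]$.

Each pair is monotone and satisfies every condition except the one relaxed. Whenever the states reveal a sign, $f_a=2/3$. Otherwise the term containing $\varsigma$ has conditional mean zero. Each pair is thus equivalent. ∎

#### A.1.4 Proof of Theorem 4

Let $\bar\mu_b$ be the average of $\mu_{b,P}$ over $P$. Then $\mu_{b,0}\le\bar\mu_b\le\mu_{b,1}$. By (2), $\bar\mu_b-\mu_{b,0}$ has mass at most $2\kappa mp$. Splitting at $|z|=\sigma\sqrt{2\log\{1/(mp)\}}$ and using $\mu_{b,1}\in\mathcal M$ gives the first of the bounds

$$\int|z|\,d(\bar\mu_b-\mu_{b,0})\le Cmp\sqrt{\log\frac1{mp}},\qquad\mathbb E|\widehat\rho-\mathbb ES^0|\le n^{-1/2}+2\kappa mp.\tag{12}$$

The second follows from (2) and $\mathbb ES^0\ge\rho$. Since $\widehat\rho\ge\rho$ and $|V|\le C$, it remains to compare the numerator of $\widehat V_{\rm D}$ with $\sum_b\int g_{\pi,b}\,d\bar\mu_b$.

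Condition on $B=b$, on $P$, and on a patient with $S^b=1$. Let $\widetilde Z=Z_0+P^{-1}\sum_{k\in J}\Delta_k^b$. It has mean $Z^b$ and coordinate variances at most $v/p$. Also,

$$S|\widehat Z-\widetilde Z|\le P^{-1}\sum_{k\in J}e_k.$$

The right side has mean at most $\eta$. Its variance is at most $4v/p$, because $e_k\le2h$. Consequently

$$\mathbb E_J[S|\widehat Z-Z^b|^2]\le\tau^2:=C(\eta^2+v/p).\tag{13}$$

*Sampling error.* The functions $\mathbf 1\{B=b\}Sg_{\pi,b}(\widehat Z)$ are a fixed function times indicators from a VC class. Their envelope $S|\widehat Z|$ has second moment at most $C(1+v/p)$. For such a class, the expected uniform deviation of sample means is at most $Cn^{-1/2}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). This gives the last term of the theorem.

*Bias for planned policies.* The first block of $\widehat Z$ is $X_1$, so the policy's indicator is evaluated exactly. Replacing $\widehat Z$ by $\widetilde Z$ changes the mean by at most $\eta$. For the outcome coordinate $\widetilde Y$ of $\widetilde Z$,

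$$\mathbb E_J[S\widetilde Y]-s_b(P)Y^b=\sum_kD_{k,1}^b\,\mathbb E_J[S^{b[J\cup\{k\}]}-S^{b[J]}].$$

Differentiating the product measure gives the Margulis–Russo formula (Russo, 1981),

$$s_b'(P)=\sum_k\mathbb E_J[S^{b[J\cup\{k\}]}-S^{b[J\setminus\{k\}]}].$$

By monotonicity, the preceding bias is at most $hs_b'(P)$ in absolute value. Its average over $P$ and patients is at most $h\,\mathbb E[s_b(2p)-s_b(p)]/p\le2\kappa mh$. The total bias is therefore at most $C\delta$.

*Bias under a margin.* Put $x_b=\operatorname{dist}(Z^b,\partial G_{\pi,b})$. The pointwise inequality in the proof of Lemma 2, together with (13) and Markov's inequality, gives

$$\mathbb E_J[S|g_{\pi,b}(\widehat Z)-g_{\pi,b}(Z^b)|]\le\tau+|Y^b|\min(1,\tau^2/x_b^2).$$

The minimum equals $\int_0^1\mathbf 1\{x_b\le\tau/\sqrt u\}\,du$. By (4), the average over patients is at most $(1+2M)\tau$. ∎

#### A.1.5 Proof of Theorem 5

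If $\xi<1$, then $\log\Gamma/\log N\ge c$ and the result follows from $|V|\le C$. Suppose $\xi\ge1$. We first show that

$$\mathbb E\sup_{\|\lambda\|\le\Lambda}|\widehat\Psi_b(\lambda)-\mathcal L\bar\mu_b(\lambda)|\le CN^{-1/2}.\tag{14}$$

*Bias.* We have $\Lambda\le1$ and $h\le1/(mN)\le p\le P\le1/2$. By Theorem 1, the conditional mean of $W_P(\lambda)$ given $B=b$ and $P$ lies between $e^{-\eta}\mathcal L\mu_{b,P-h}(\lambda)$ and $e^\eta\mathcal L\mu_{b,P+h}(\lambda)$. So does $\mathcal L\mu_{b,P}(\lambda)$. For each patient,

$$\frac1p\int_p^{2p}\{s_b(u+h)-s_b(u-h)\}\,du\le\frac{2h}p.$$

The bias is therefore at most $C(\eta+h/p)\le C(\log N)/N$, uniformly over $\|\lambda\|\le\Lambda$.

*Sampling error.* Let $\lambda$ be complex, with every coordinate of modulus $2\Lambda$. Fix $B=b$, $P$ and a patient with $S^b=1$. If $k\in J$ and $S^{b[J]}=1$, then $\ell=\lambda^\top\Delta_k^{b[J]}$ satisfies $|\ell|\le C\Lambda h$. Expanding the square gives

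$$\Big|1+\frac{e^\ell-1}P\Big|^2\le1+\frac{x_k}P,\qquad x_k=2\operatorname{Re}(\lambda^\top\Delta_k^b)+Ce_k+\frac{C\Lambda^2h^2}p.$$

The number $x_k$ does not depend on $J$. Taking $J$ to be the full set shows that $1+x_k/P\ge0$. Since $\sum_ke_k\le1$ and $\Lambda^2v/p\le1$,

$$\mathbb E_J|W_P(\lambda)|^2\le|e^{\lambda^\top Z_0}|^2\prod_k(1+x_k)\le C\exp\{2\operatorname{Re}(\lambda^\top Z^b)\}.$$

Averaging over patients gives $\mathbb E|\widehat\Psi_b(\lambda)-\mathbb E\widehat\Psi_b(\lambda)|\le Cn^{-1/2}$ on this torus.

The function $\widehat\Psi_b-\mathbb E\widehat\Psi_b$ is entire, by Assumption 3 and dominated convergence. Cauchy's formula bounds its supremum on $\|\lambda\|\le\Lambda$ by $2^q$ times its average modulus on the torus. This proves (14).

*Inversion.* Because $\bar\mu_b\in\mathcal M$, the definition of $\widehat\mu_b$ and (14) imply

$$\mathbb E\sup_{\|\lambda\|\le\Lambda}|\mathcal L(\widehat\mu_b-\bar\mu_b)(\lambda)|\le CN^{-1/2}.$$

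For $c_1\le1$ we have $r\le\Gamma$, and also $\Gamma\ge4$. Hence $(6\xi/\Lambda)^r\le\Gamma^{Cr}\le N^{1/4}$ when $c_1$ is small. Lemma 1, followed by Lemma 2 for $\bar\mu_b$, yields

$$\mathbb E\sup_\pi\Big|\int g_{\pi,b}\,(\phi_\xi*\widehat\mu_b)\,dz-\int g_{\pi,b}\,d\bar\mu_b\Big|\le C(N^{-1/4}+\xi^{-1}).$$

Finally, apply (12) with $mp=1/\log N$. Every resulting term is at most $C\sqrt{\log\Gamma/\log N}$. ∎

#### A.1.6 Proof of Theorem 6

The upper bound follows from

$$V(\pi)-V(\widehat\pi)\le2\sup_{\pi'\in\Pi}|\widehat V(\pi')-V(\pi')|+1/n.$$

For the lower bounds we use the models in (9). By (11),

$$V(\pi^1)-V(\pi^0)=3\varsigma\gamma\alpha I_1,\qquad V(\pi^+)-V(\pi^-)=3\varsigma\gamma\alpha I_2.$$

Selecting the better policy therefore amounts to testing $\varsigma$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$, where $\mathrm{KL}$ is the Kullback–Leibler divergence between the laws of the data (Tsybakov, 2009, Theorem 2.2).

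The equivalent pairs used for Theorem 3(i) have $\mathrm{KL}=0$. They give regret at least $cK^{-1/2}$ in part (i) and $c(\log K)^{-1/2}$ in part (ii).

Now take $\chi=0$ and $\gamma=1/9$, so that (10) holds. In both models, each newly revealed sign is fair given all earlier data, and the assignment rule is the same. Only the survival indicators contribute to the chain rule for $\mathrm{KL}$.

If patient $i$ receives the sequence $A^{(i)}$, the survival probability given all earlier data is

$$(1+t_{A^{(i)}})/3+\varsigma\gamma(\alpha-t_{A^{(i)}})_+u_{A^{(i)}}\in[2/9,7/9].$$

Hence

$$\mathrm{KL}\le C\alpha^2\sum_{i=1}^n\mathbb E\big[u_{A^{(i)}}^2\mathbf 1\{t_{A^{(i)}}\le\alpha\}\big].\tag{15}$$

For part (i), take $\xi=1$, so that $u_a^2\le T_a^2$. The running sum of a patient's revealed signs is a martingale. Stopping it after $\lfloor\alpha L\rfloor$ doses shows that each expectation in (15) is at most $\alpha$. With $\alpha=n^{-1/3}/2$ we get $\mathrm{KL}\le C$, and hence regret at least $cn^{-1/3}$. The larger of this bound and $cK^{-1/2}$ proves part (i).

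For part (ii), the equivalent pair suffices when $n>L$. If $n\le L$, take $\alpha=1/2$ and $\xi=2\sqrt{\log n}$. On $\{t_a\le1/2\}$ we have $u_a^2\le e^{-\xi^2/2}=n^{-2}$, so (15) is bounded. The two policy values differ by at least $c/\xi$, which gives regret at least $c(\log n)^{-1/2}$. ∎
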